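# No Free Lunch for Newton–CG: A Sharp Threshold on Krylov Steps under Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient averaging was recently shown to make online Newton methods statistically efficient when each Newton system is solved by a randomized sketch. We show that this fails for the standard inexact solver, $k$ steps of conjugate gradients (CG). For every accuracy level, there is a well-specified Gaussian linear regression in which CG solves all Newton systems to that accuracy and the iterates converge, yet their average is not $\sqrt t$-consistent. Its rescaled error converges almost surely to one of two opposite nonzero vectors. We determine how many CG steps rule this out. For well-specified models of dimension $d$ and condition number at most $\kappa>2$, the number is
$$\frac{\log d}{2\log\frac{\sqrt{\kappa-1}+1}{\sqrt{\kappa-1}-1}},$$
up to an additive constant depending only on $\kappa$. The failure never occurs when $\kappa\le2$ or $k=1$. The proof reduces the method to a deterministic mean field and analyzes that field through a new inequality for CG residual polynomials.

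## 1 Introduction

Let $x^\star\in\mathbb R^d$ minimize $f(x)=\mathbb E[F(x;\xi)]$, and suppose that $x^\star$ must be estimated from a stream of independent samples. Online Newton methods precondition each stochastic gradient by an estimate of $B^\star=\nabla^2f(x^\star)$. With exact solves and stepsizes $\varphi_t$, the last iterate has error of order $\sqrt{\varphi_t}$, and the average $\bar x_t=t^{-1}\sum_{i<t}x_i$ satisfies
$$\sqrt t(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Omega),\qquad \Omega=(B^\star)^{-1}\operatorname{Cov}(\nabla F(x^\star;\xi))(B^\star)^{-1}.$$
This is the Polyak–Juditsky (1992) covariance, which is locally minimax optimal (Duchi & Ruan, 2021).

Replacing the exact solve by a randomized sketching solver saves computation but inflates the covariance (Wang, Du & Na, 2026; Du et al., 2026). Wang, Ye & Na (2026) removed the inflation for $\bar x_t$ by giving the solver a moving average $m_t$ of the gradients, with weights $\eta_t\gg\varphi_t$. Their proof needs only modest accuracy: the mean error matrix of the solver must be below a constant that does not depend on $d$.

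Outside the sketching literature, the usual inexact solver is CG (Dembo & Steihaug, 1983; Byrd et al., 2011). It is deterministic, needs no tuning, and is optimal over its Krylov space. This suggests the following question.

*Does the free lunch extend to conjugate gradients? If not, how many CG steps are needed to keep even the $\sqrt t$ rate?*

We show that it does not extend, and that order $\log d$ steps are needed. A direction in which the error is small carries only about a fraction $1/d$ of the energy of $m_t$. CG fits its polynomial to the other directions and can step the wrong way in this one. It corrects itself only when the error reaches $\sqrt{\eta_t}$, the noise level of $m_t$. The error then stays at that level with a fixed sign, so averaging the iterates does not help.

Several earlier results are related. The shrinkage factors of CG can leave $[0,1]$, as is known for partial least squares (Butler & Denham, 2000; Lingjærde & Christophersen, 2000). Tatzel et al. (2024) document the bias of CG on mini-batch quadratics. A factor $\log d$ also appears when Lanczos searches for an extreme eigenvalue from a random start (Kuczyński & Woźniakowski, 1992). Han, Li & Zhang (2024) construct a nonlinear two-timescale recursion that misses the rate of the linear theory.

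The closest work on nonlinear updates is Xie (2026). For a frozen signal and a local surrogate of Muon, it shows that momentum reduces but does not remove the extra covariance caused by a nonlinear update. The inflation in our Theorem 4.3 is the same effect. In that work the mean response is a positive multiple of the identity, whereas our main results concern its loss of stability.

The analysis faces three **challenges**.

**(a)** CG is homogeneous but nonlinear in its right-hand side. It has no linearization at zero, so two-timescale central limit theorems (Mokkadem & Pelletier, 2006) do not apply.

**(b)** The iterates do converge to $x^\star$. The instability appears only after rescaling, where we must prove that an equilibrium is avoided almost surely.

**(c)** The Chebyshev bound for CG gives the wrong threshold. We need to know how inaccurate CG can be while it steps the wrong way.

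Our **contributions** are as follows.

**(a)** We prove global convergence for every $k\ge1$ (Theorem 3.4). The proof uses a global Lipschitz property of CG (Lemma 2.1).

**(b)** We identify a mean field that governs the rescaled error. If it is stable, the usual rates hold, but the limiting covariance exceeds $\Omega$ unless CG is exact (Theorem 4.3). If it is bistable, the rescaled error has a two-point limit and $\sqrt t$-consistency fails (Theorem 4.4).

**(c)** We locate the threshold on $k$ up to an additive constant (Theorem 4.7 and Corollary 4.8). To our knowledge, neither the failure nor its threshold was previously known.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm, and $N$ for a standard Gaussian vector in $\mathbb R^d$. The notation $X_t=\mathcal O(w_t)$ means that $\|X_t\|_p\le C_pw_t$ for every $p\ge2$. By Borel–Cantelli, $X_t=\mathcal O(t^{-c})$ with $c>0$ implies $X_t\to0$ almost surely. Constants $c,C>0$ may change from line to line. We set $\Delta_t=x_t-x^\star$ and $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$.

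## 2 Preliminaries

**• Online Newton with gradient averaging.** Fix $0<\gamma<\Upsilon$, and let $\mathcal B$ be the set of symmetric matrices with spectrum in $[\gamma,\Upsilon]$. Let $B_0=\gamma I$. For $t\ge1$, obtain $B_t$ from $t^{-1}\sum_{i<t}\nabla^2F(x_i;\xi_i)$ by clipping its eigenvalues to $[\gamma,\Upsilon]$. With $g_t=\nabla F(x_t;\xi_t)$, $m_0=g_0$ and deterministic $x_0$, we study
$$m_t=(1-\eta_t)m_{t-1}+\eta_tg_t,\qquad x_{t+1}=x_t-\varphi_t\,\mathrm{CG}_k(B_t,m_t).\tag{1}$$
This is the scheme of Wang, Ye & Na (2026) with the inner solver replaced. As in their result for the averaged iterate, we take
$$\eta_t=C_\eta(t+1)^{-\eta},\qquad\varphi_t=C_\varphi(t+1)^{-\varphi},\qquad \tfrac12<\eta<\varphi<1,$$
with $C_\eta\in(0,1]$ and $C_\varphi>0$. We put $\epsilon_t=\varphi_t/\eta_t$.

**• Conjugate gradients.** For $B\succ0$ and $v\in\mathbb R^d$, consider minimizing $\|q(B)v\|$ over real polynomials with $\deg q\le k$ and $q(0)=1$. Let $r_{B,v}$ be the minimizer of least degree. Then $k$ steps of CG for $Bz=m$, started at zero, return
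$$\mathrm{CG}_k(B,m)=\big(I-r_{B,v}(B)\big)B^{-1}m,\qquad v=B^{-1/2}m.$$
The following facts are classical (Greenbaum, 1997).

- The roots of $r_{B,v}$ are simple and lie in $[\lambda_{\min}(B),\lambda_{\max}(B)]$.
- The vector $r_{B,v}(B)v$ is orthogonal to $q(B)v$ whenever $\deg q\le k$ and $q(0)=0$.
- If $B$ has condition number at most $\kappa$, the relative error in the energy norm satisfies
$$\frac{\|r_{B,v}(B)v\|}{\|v\|}\le\min\Big\{1-\frac1\kappa,\;2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\Big\}.\tag{2}$$

**Lemma 2.1.** *For $B,B'\in\mathcal B$ and $s\in\mathbb R$, we have $\mathrm{CG}_k(B,sm)=s\,\mathrm{CG}_k(B,m)$ and $m^\top\mathrm{CG}_k(B,m)\ge\gamma\Upsilon^{-2}\|m\|^2$. Moreover, for a constant $C=C(k,\gamma,\Upsilon)$,*
$$\|\mathrm{CG}_k(B,m)-\mathrm{CG}_k(B',m')\|\le C\big(\|m-m'\|+\|B-B'\|\,\|m\|\big).$$

## 3 Global Convergence with Conjugate Gradients

**Assumption 3.1.** The functions $f$ and $F(\cdot;\xi)$ are twice continuously differentiable. The Hessian $\nabla^2f$ is Lipschitz and takes values in $\mathcal B$.

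**Assumption 3.2.** The samples are i.i.d., and $\nabla F$ and $\nabla^2F$ are unbiased for $\nabla f$ and $\nabla^2f$. For every $p$, both $\|\nabla F(x^\star;\xi)\|_p$ and $\sup_x\|\nabla^2F(x;\xi)\|_p$ are finite.

**Assumption 3.3.** The model is well specified: $\operatorname{Cov}(\nabla F(x^\star;\xi))=\sigma^2B^\star$ for some $\sigma>0$.

Assumption 3.3 is the information equality, and it gives $\Omega=\sigma^2(B^\star)^{-1}$. For any $B^\star\in\mathcal B$, least squares with covariates $\mathcal N(0,B^\star)$ and independent $\mathcal N(0,\sigma^2)$ errors satisfies all three assumptions. We call this model *Gaussian linear regression*.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, for every $k\ge1$, the sequences $\Delta_t$, $m_t$ and $B_t-B^\star$ are $\mathcal O(\sqrt{\eta_t})$. In particular, $x_t\to x^\star$ almost surely.*

With the sketching solver, the rate $\sqrt{\eta_t}$ is only an intermediate bound. With CG it can be the true rate.

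## 4 Statistical Efficiency and the Number of Krylov Steps

Assumptions 3.1–3.3 are in force from now on. We use coordinates in an orthonormal eigenbasis $u_1,\dots,u_d$ of $B^\star$. The eigenvalues $\lambda_i$ are listed in any order, and $\kappa^\star$ is the condition number.

### 4.1 Local dynamics and the mean field

Write $r_v=r_{B^\star,v}$ and define
$$Y_t=\sqrt{2/\eta_t}\;\Omega^{-1/2}\Delta_t,\qquad G(v)=v-r_v(B^\star)v,\qquad h(y)=\mathbb E\,G(y+N).$$
The map $G$ is the solver in whitened coordinates. It is odd and Lipschitz, and it does not change when $B^\star$ is multiplied by a positive scalar.

**Lemma 4.1.** *We have $h_i(y)=y_ia_i(y)$, where*
$$a_i(y)=1-\mathbb E\,r_{V^{(i)}}(\lambda_i).\tag{3}$$
*Here $V=y+N$, and $V^{(i)}$ is $V$ with $V_i$ replaced by $(V_i^2+\chi_2^2)^{1/2}$ for an independent chi-square variable $\chi_2^2$. The functions $a_i$ are bounded, smooth and even in each coordinate. Moreover,*
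$$y^\top h(y)\ge\|y\|\big(\|y\|/\kappa^\star-\sqrt d\big).\tag{4}$$

Fix $\alpha\in(0,1)$ with $\alpha\eta>1-\eta$, and set $\omega_t=\epsilon_t+\eta_t^{\alpha/2}$. Then $\omega_t=o(\sqrt{\epsilon_t})$. Also set $\delta_t=\sqrt{\eta_t/\eta_{t+1}}-1=O(1/t)$.

**Lemma 4.2.** *There are an adapted sequence $\hat Y_t=Y_t+\mathcal O(\epsilon_t)$ and martingale differences $M_t=\mathcal O(1)$ such that*
$$\hat Y_{t+1}=(1+\delta_t)\hat Y_t-\varphi_th(\hat Y_t)-\sqrt{2\varphi_t\epsilon_t}\,M_{t+1}+\mathcal O(\varphi_t\omega_t).\tag{5}$$

Thus the rescaled error follows $\dot y=-h(y)$ with vanishing noise.

### 4.2 Asymptotic normality and two-point limits

We consider two kinds of mean field.

**(S)** There is $c>0$ such that $y^\top h(y)\ge c\|y\|^2$ for all $y$.

**(U)** For some $L>2\kappa^\star\sqrt d$, we have $a_i(y)>0$ whenever $i\ge2$ and $\|y\|\le L$. In addition, $a(s):=a_1(su_1)$ satisfies $a(0)<0$ and has exactly one zero $s^\star$ in $(0,L]$.

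Let $R=\nabla h(0)=\operatorname{diag}(a_i(0))$ and $\Gamma=\mathbb E[J(N)J(N)^\top]$, where
$$J(z)=\int_0^\infty e^{-s}\,\mathbb E\,\nabla G\big(e^{-s}z+\sqrt{1-e^{-2s}}\,N\big)\,ds.$$

**Theorem 4.3.** *Under (S),*
$$\Delta_t=\mathcal O(\sqrt{\varphi_t}),\qquad\bar x_t-x^\star=\mathcal O\big(t^{-1/2}+\varphi_t/\sqrt{\eta_t}\big).$$
*Hence $\bar x_t$ is $\sqrt t$-consistent if $2\varphi\ge1+\eta$. If $2\varphi>1+\eta$, then*
$$\sqrt t(\bar x_t-x^\star)\xrightarrow d\mathcal N(0,\Sigma),\qquad\Sigma=\Omega^{1/2}R^{-1}\Gamma R^{-1}\Omega^{1/2}\succeq\Omega.$$
*Equality $\Sigma=\Omega$ holds if and only if $B^\star$ has at most $k$ distinct eigenvalues.*

**Theorem 4.4.** *Under (U), for every starting point, almost surely and with a common random sign,*
$$\frac{x_t-x^\star}{\sqrt{\eta_t}}\to\pm\frac{\sigma s^\star}{\sqrt{2\lambda_1}}\,u_1,\qquad\frac{\bar x_t-x^\star}{\sqrt{\eta_t}}\to\pm\frac2{2-\eta}\,\frac{\sigma s^\star}{\sqrt{2\lambda_1}}\,u_1.$$
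*In particular, $\sqrt t\,\|\bar x_t-x^\star\|\to\infty$ almost surely.*

The failure occurs even when $x_0=x^\star$. In Gaussian linear regression the two signs are then equally likely, by reflection symmetry in $u_1$.

**Remark (the role of adaptivity).** The proofs of the rates and of the normal limit use only (S) and the properties in Lemma 2.1. They therefore cover the solver $(I-q(B))B^{-1}m$, where $q$ is a fixed polynomial with $q(0)=1$ and $\max_{[\gamma,\Upsilon]}|q|<1$. Chebyshev iteration is an example. For such a solver $G$ is linear, (S) holds, and $\Sigma=\Omega$ at every degree. Yet CG of the same degree is at least as accurate on every single system.

### 4.3 The threshold

For $\kappa>2$, define
$$\rho_\kappa=\frac{\sqrt{\kappa-1}+1}{\sqrt{\kappa-1}-1},\qquad k^\star(d,\kappa)=\frac{\log d}{2\log\rho_\kappa}.$$
For large $\kappa$, we have $k^\star\approx\frac14\sqrt\kappa\log d$.

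By (3), instability requires the residual polynomial to exceed one at some eigenvalue. The next lemma shows that when this happens, CG has converged as if the condition number were $\kappa-1$.

**Lemma 4.5.** *Let $B$ have spectrum in $[1,\kappa]$ with $\kappa>2$. If $\max_{[1,\kappa]}|r_{B,v}|\ge\frac12$, then*
$$\|r_{B,v}(B)v\|\le c_\kappa\,\rho_\kappa^{-k}\|v\|,\qquad c_\kappa=2\sqrt2\,\exp\Big(\frac{2\sqrt{\kappa-1}}{\kappa-2}\Big).$$

In the other direction, we have an explicit criterion for (U).

**Proposition 4.6.** *Let $B^\star$ have exactly $k+1$ distinct eigenvalues $\nu_0,\dots,\nu_k$. Suppose that $\nu_0$ is simple and that the others have multiplicities $n_j\ge3$. Put $\ell_j=\prod_{i\ne j}\nu_i/(\nu_i-\nu_j)$, and suppose that*
$$\ell_j\notin[0,1]\ \ (j\ge1),\qquad 3\sum_{j\ge1}\frac{\ell_j^2}{n_j-2}<\ell_0(1-\ell_0).\tag{6}$$
*Then (U) holds with $\lambda_1=\nu_0$. It also holds for every symmetric matrix sufficiently close to $B^\star$.*

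**Theorem 4.7.** *For each $\kappa>2$ there is $C=C(\kappa)$ such that (a) and (b) hold in every dimension.*

**(a)** *If $k\ge k^\star+C$, then (S) holds for every $B^\star$ with $\kappa^\star\le\kappa$.*

**(b)** *Suppose that $k$ is even and $2\le k\le k^\star-C$, or that $k\ge C$ is odd and $k+C\log k\le k^\star$. Then (U) holds on a nonempty open set of matrices $B^\star$ with $\kappa^\star<\kappa$.*

**(c)** *If $\kappa^\star\le2$ or $k=1$, then (S) holds.*

**Corollary 4.8.** *Let $\kappa>2$ and $2\varphi\ge1+\eta$. Let $k_{\min}(d,\kappa)$ be the least integer such that, for every $k\ge k_{\min}$, the average $\bar x_t$ is $\sqrt t$-consistent in all well-specified $d$-dimensional models with $\kappa^\star\le\kappa$. Then*
$$\sup_d\,|k_{\min}(d,\kappa)-k^\star(d,\kappa)|<\infty.$$

The corollary follows from Theorems 4.3, 4.4 and 4.7. The same statement holds for the last-iterate rate $\sqrt{\varphi_t}$, with no extra condition on the exponents.

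It also follows that no dimension-free accuracy requirement suffices. Given $\theta>0$, take $\Upsilon/\gamma=\kappa>2$ and an even $k$ that makes the right side of (2) smaller than $\theta$. For large $d$, part (b) gives Gaussian linear regressions in which every system is solved to relative accuracy $\theta$ and $\sqrt t$-consistency fails.

## 5 An Explicit Example

Take Gaussian linear regression with $d=40$, $k=2$ and
$$B^\star=\operatorname{diag}(19,\;I_{27},\;16I_{12}).$$
Then $(\ell_0,\ell_1,\ell_2)=(8/27,\;152/135,\;-19/45)$, and
$$3\Big(\frac{\ell_1^2}{25}+\frac{\ell_2^2}{10}\Big)<0.206<0.208<\frac{152}{729}=\ell_0(1-\ell_0).$$
So (6) holds. Use the exponents $(\eta,\varphi)=(0.6,0.8)$ from the experiments of Wang, Ye & Na (2026). With one CG step, or with at least three, $\bar x_t$ is $\sqrt t$-consistent. With two steps, its error is of exact order $t^{-0.3}$ almost surely.

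Dropping the gradient average does not cure the instability. Take $B_t=B^\star$ and $m_t=g_t$. The gradient is a scalar multiple of the covariate, so homogeneity and $\mathbb E[G(N)N^\top]=R$ give
$$\mathbb E\Delta_{t+1}=(I-\varphi_tR)\,\mathbb E\Delta_t.$$
Since $R_{11}<0$, the mean error diverges whenever $u_1^\top\Delta_0\ne0$.

## 6 Conclusion

The free lunch of gradient averaging relies on the solver being linear in its right-hand side. For CG, efficiency requires exact solves at $B^\star$, and even the $\sqrt t$ rate requires $k^\star(d,\kappa)+O_\kappa(1)$ steps in the worst case.

Our analysis assumes the information equality, moments of all orders, and a fixed number of CG steps started from zero in exact arithmetic. The negative results hold for all $\frac12<\eta<\varphi<1$. We have not determined whether the conditions relating $2\varphi$ and $1+\eta$ in Theorem 4.3 are needed.

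## Appendix A Preparation Lemmas

We use the following inequality (Ricard & Xu, 2016). For random vectors with $\mathbb E[Z\mid X]=0$ and $p\ge2$,
$$\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2.\tag{7}$$

**Lemma A.1.** *Let $\beta_t$ be $\eta_t$ or $\varphi_t$, and let $w_t$ be a finite positive combination of powers of $t+1$. Suppose that $X_t$ has all moments and*
$$X_{t+1}=\Phi_t+\zeta_{t+1}+\mathcal O(\beta_tw_t).$$
*Here $\Phi_t$ is $\mathcal F_t$-measurable with $\|\Phi_t\|\le(1-c\beta_t)\|X_t\|$ for large $t$, and $\zeta_{t+1}=\mathcal O(\sqrt{\beta_t}\,w_t)$ is a martingale difference. Then $X_t=\mathcal O(w_t)$.*

*Proof.* By (7) and Young's inequality, $\|X_{t+1}\|_p^2\le(1-c\beta_t)\|X_t\|_p^2+C\beta_tw_t^2$ for large $t$. Since $w_{t+1}/w_t=1+o(\beta_t)$, induction gives the claim. ∎

Let $G_\tau=\mathbb E\,G(\cdot+\tau N)$ and $\tau_s=\sqrt{1-e^{-2s}}$. Define
$$U(y,z)=\int_0^\infty\mathbb E\big[G_{\tau_s}(y+e^{-s}z)-G_{\tau_s}(y+e^{-s}N)\big]\,ds.$$

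**Lemma A.2.** *We have $\|U\|+\|\partial_yU\|\le C(1+\|z\|)$. The derivative $\partial_zU$ is bounded and Lipschitz in $(y,z)$. The derivative $\partial_z^2U$ is bounded and $\alpha$-Hölder in $z$, uniformly in $y$. Componentwise,*
$$\operatorname{tr}\partial_z^2U-(\partial_zU)z=h(y)-G(y+z).\tag{8}$$
*Moreover, $\partial_zU(0,\cdot)=J$, $\mathbb EJ(N)=R$ and $\Gamma\succeq R^2$.*

*Proof.* Since $G$ is Lipschitz, differentiating the Gaussian kernel gives $\|\nabla^jG_\tau\|_\infty\le C\tau^{1-j}$ for $j=1,2,3$. By interpolation, $\nabla^2G_\tau$ has $\alpha$-Hölder constant at most $C\tau^{-1-\alpha}$. The function $e^{-s}\tau_s^{-1-\alpha}$ is integrable, so the bounds follow by differentiating under the integral.

The integrand is the Ornstein–Uhlenbeck semigroup applied to $G(y+\cdot)-h(y)$. Integrating its backward equation in $s$ gives (8). Finally, $\mathbb EJ(N)=\mathbb E\nabla G(N)=R$, and Jensen's inequality gives $\Gamma\succeq R^2$. ∎

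## Appendix B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.1

Homogeneity is immediate. With $v=B^{-1/2}m$, inequality (2) gives
$$m^\top\mathrm{CG}_k(B,m)=v^\top\big(v-r_{B,v}(B)v\big)\ge(\gamma/\Upsilon)\|v\|^2\ge\gamma\Upsilon^{-2}\|m\|^2.$$

The maps $B\mapsto B^{-1}$ and $B\mapsto B^{-1/2}$ are Lipschitz on $\mathcal B$. By homogeneity, it remains to show that $\mathcal R(B,v)=r_{B,v}(B)v$ is Lipschitz on $\mathcal B\times\{\|v\|\le1\}$.

Let $|q|_1$ be the sum of the absolute coefficients of a polynomial $q$. We first claim that
$$|q|_1\,\|\mathcal R(B,v)\|\le C\|q(B)v\|\qquad\text{whenever }\deg q\le k.\tag{9}$$
Write $q=q_0\prod_j(\lambda-z_j)$, and let $\tilde z_j$ be the point of $[\gamma,\Upsilon]$ nearest to $z_j$. For $\lambda\in[\gamma,\Upsilon]$,
$$|\lambda-z_j|\ge c(1+|z_j|)\,|1-\lambda/\tilde z_j|.$$
For $|z_j|\le2\Upsilon$ this follows from $|\lambda-z_j|\ge|\lambda-\tilde z_j|$. Otherwise it follows from $|\lambda-z_j|\ge|z_j|/2$. Hence $|q|\ge c|q|_1|\tilde q|$ on $[\gamma,\Upsilon]$, where $\tilde q=\prod_j(1-\lambda/\tilde z_j)$. Since $\tilde q(0)=1$, minimality of $r_{B,v}$ gives (9).

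Now take $(B,v)$ and $(B',v')$ at distance $\varepsilon$, with polynomials $r,r'$ and residuals $\mathcal R,\mathcal R'$. We may assume $\|\mathcal R'\|\le\|\mathcal R\|$. The coefficients of $r'$ are bounded because its roots are at least $\gamma$. Put $q=r'-r$, so that $q(0)=0$. The two orthogonality relations give
$$\begin{aligned}\|q(B)v\|^2&=\langle r'(B)v-\mathcal R',\,q(B)v\rangle+\langle\mathcal R',\,q(B)v-q(B')v'\rangle\\&\le C\varepsilon\|q(B)v\|+C\varepsilon|q|_1\|\mathcal R\|.\end{aligned}$$
By (9), $\|q(B)v\|\le C\varepsilon$. Therefore $\|\mathcal R-\mathcal R'\|\le\|q(B)v\|+\|r'(B)v-\mathcal R'\|\le C\varepsilon$. ∎

### B.2 Proof of Theorem 3.4

Let $e_t=m_t-\nabla f(x_t)$, $\zeta_t=g_t-\nabla f(x_t)$ and $D_t=f(x_t)-f(x^\star)$. Assumption 3.2 gives
$$\|\zeta_t-\nabla F(x^\star;\xi_t)\|_p\le C\|\Delta_t\|_p.\tag{10}$$
By induction, all iterates have all moments.

Smoothness, Lemma 2.1, Young's inequality and strong convexity give, for large $t$,
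$$D_{t+1}\le D_t-c\varphi_t\|m_t\|^2+C\varphi_t\|e_t\|^2\le(1-c_1\varphi_t)D_t+C_1\varphi_t\|e_t\|^2.$$
The tracking error satisfies
$$e_{t+1}=(1-\eta_{t+1})\big(e_t+\nabla f(x_t)-\nabla f(x_{t+1})\big)+\eta_{t+1}\zeta_{t+1},\tag{11}$$
and $\|\nabla f(x_t)-\nabla f(x_{t+1})\|\le C\varphi_t\|m_t\|$.

Put $P_t=\|D_t\|_{p/2}$ and $Q_t=\|e_t\|_p^2$. Then (7), (10) and Young's inequality yield
$$\begin{aligned}P_{t+1}&\le(1-c_1\varphi_t)P_t+C_1\varphi_tQ_t,\\ Q_{t+1}&\le(1-\eta_{t+1})Q_t+C(\varphi_t^2/\eta_t+\eta_t^2)(P_t+Q_t)+C\eta_t^2.\end{aligned}$$
We have $\varphi_t^2/\eta_t=o(\eta_t)$ and $\eta_{t+1}/\eta_t=1-o(\varphi_t)$. So for all large $K$, the bounds $Q_t\le K\eta_t$ and $P_t\le(2C_1/c_1)K\eta_t$ propagate beyond a time that does not depend on $K$. This proves the claims for $\Delta_t$ and $m_t$.

The unclipped Hessian average differs from $B^\star$ by a martingale average of order $\mathcal O(t^{-1/2})$, plus a term bounded by $Ct^{-1}\sum_{i<t}\|\Delta_i\|=\mathcal O(\sqrt{\eta_t})$. Clipping is the Frobenius projection onto $\mathcal B$, which contains $B^\star$. Hence $B_t-B^\star=\mathcal O(\sqrt{\eta_t})$. ∎

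## Appendix C Proofs of Section 4

### C.1 Proof of Lemma 4.1

The polynomial $r_v$ depends only on $v_1^2,\dots,v_d^2$, and it is uniformly bounded on the spectrum. For bounded $\phi$, we use the identity (Bock, 1975)
$$\mathbb E[V_i\,\phi(V_i^2)]=y_i\,\mathbb E\,\phi(V_i^2+\chi_2^2).$$
To verify it, let $n$ be the standard normal density. For $y_i\ne0$, the variable $(V_i^2+\chi_2^2)^{1/2}$ has density $(s/y_i)[n(s-y_i)-n(s+y_i)]$ on $s>0$. For $y_i=0$ both sides vanish.

Conditioning on the other coordinates gives (3), and smoothness follows from Gaussian convolution. By (2), $\|h(y)-y\|\le(1-1/\kappa^\star)(\|y\|+\sqrt d)$, which implies (4). ∎

### C.2 Proof of Lemma 4.2

**Step 1: separating the noise.** Let $\tilde m_0=0$ and $\tilde m_t=(1-\eta_t)\tilde m_{t-1}+\eta_t\nabla F(x^\star;\xi_t)$. Define
$$\varepsilon_t=\sigma^{-1}(B^\star)^{-1/2}\nabla F(x^\star;\xi_t),\qquad Z_t=\sqrt{2/\eta_t}\;\sigma^{-1}(B^\star)^{-1/2}\tilde m_t.$$
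The $\varepsilon_t$ are i.i.d. with mean zero and identity covariance. By Lemma A.1, $Z_t=\mathcal O(1)$. Therefore
$$Z_{t+1}-Z_t=-\eta_tZ_t+\sqrt{2\eta_t}\,\varepsilon_{t+1}+\mathcal O(1/t).$$

Subtract the recursion for $\tilde m_t$ from (11). By Theorem 3.4 and (10), the difference is driven by a drift $\mathcal O(\varphi_t\sqrt{\eta_t})$ and a martingale difference $\mathcal O(\eta_t^{3/2})$. Lemma A.1 gives $e_t-\tilde m_t=\mathcal O(\epsilon_t\sqrt{\eta_t}+\eta_t)$. Since $\nabla f(x_t)=B^\star\Delta_t+\mathcal O(\eta_t)$, we obtain
$$m_t=\sigma\sqrt{\eta_t/2}\,(B^\star)^{1/2}\big(Y_t+Z_t+\mathcal O(\omega_t)\big).$$
Lemma 2.1 and $B_t-B^\star=\mathcal O(\sqrt{\eta_t})$ now turn (1) into
$$Y_{t+1}=(1+\delta_t)Y_t-\varphi_tG(Y_t+Z_t)+\mathcal O(\varphi_t\omega_t).\tag{12}$$

**Step 2: averaging over $Z_t$.** We use the Poisson equation method (Benveniste et al., 1990). With derivatives of $U$ evaluated at $(Y_t,Z_t)$, set
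$$M_{t+1}=\partial_zU\,\varepsilon_{t+1}+\sqrt{\eta_t/2}\,\big(\partial_z^2U[\varepsilon_{t+1},\varepsilon_{t+1}]-\operatorname{tr}\partial_z^2U\big).$$
This is a martingale difference, and it is $\mathcal O(1)$. Taylor's formula and Lemma A.2 give
$$U(Y_t,Z_{t+1})-U(Y_t,Z_t)=\eta_t\big(h(Y_t)-G(Y_t+Z_t)\big)+\sqrt{2\eta_t}\,M_{t+1}+\mathcal O(\eta_t^{1+\alpha/2}+1/t).$$
We also have $U(Y_{t+1},Z_{t+1})-U(Y_t,Z_{t+1})=\mathcal O(\varphi_t)$ and $\epsilon_{t+1}-\epsilon_t=O(\epsilon_t/t)$.

Put $\hat Y_t=Y_t-\epsilon_tU(Y_t,Z_t)$. Multiply the Taylor expansion by $\epsilon_t$ and subtract it from (12). The terms in $G$ cancel. Since $h(Y_t)=h(\hat Y_t)+\mathcal O(\epsilon_t)$, we obtain (5). ∎

**Two consequences.** By Lemma A.2,
$$\big\|\mathbb E[M_{t+1}M_{t+1}^\top\mid\mathcal F_t]-J(Z_t)J(Z_t)^\top\big\|\le C\min\{1,\|Y_t\|\}+C\sqrt{\eta_t}.\tag{13}$$
Also, for every bounded Lipschitz $\phi$ and every event $A\in\mathcal F_\infty$,
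$$\mathbb E[\mathbf 1_A\phi(Z_t)]\to\mathbb P(A)\,\mathbb E\phi(N),\qquad\frac1T\sum_{t<T}\phi(Z_t)\xrightarrow{p}\mathbb E\phi(N).\tag{14}$$

To prove (14), note that $Z_t$ is a weighted sum of the $\varepsilon_i$. By its recursion, the squared weights sum to $1+o(1)$ and their fourth powers sum to $o(1)$. Lyapunov's theorem gives $Z_t\xrightarrow dN$.

For $s<t$, the vector $Z_t-c_{s,t}Z_s$ is independent of $\mathcal F_s$, where $c_{s,t}=\sqrt{\eta_s/\eta_t}\prod_{i=s+1}^t(1-\eta_i)$. Since $c_{s,t}\to0$ for fixed $s$, the first limit holds for $A\in\mathcal F_s$. It extends to all $A$ by approximation. Finally, $|\operatorname{Cov}(\phi(Z_s),\phi(Z_t))|\le Cc_{s,t}$. For each $b>0$, this tends to zero uniformly over $bT\le s\le t-bT$ with $t\le T$. The second limit follows from Chebyshev's inequality.

### C.3 Proof of Theorem 4.3

By (S), the Lipschitz property of $h$, and $\delta_t=o(\varphi_t)$, the first two terms on the right of (5) together have norm at most $(1-c\varphi_t)\|\hat Y_t\|$ for large $t$. Lemma A.1 gives $\hat Y_t=\mathcal O(\sqrt{\epsilon_t})$. Hence $\Delta_t=\mathcal O(\sqrt{\varphi_t})$.

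Put $X_t=\sqrt{\eta_t/2}\,\hat Y_t=\Omega^{-1/2}\Delta_t+\mathcal O(\sqrt{\eta_t}\,\epsilon_t)$. The second derivatives of $h$ are bounded, so $h(\hat Y_t)=R\hat Y_t+\mathcal O(\epsilon_t)$. Condition (S) gives $R\succ0$. Equation (5) becomes
$$RX_t=\frac{X_t-X_{t+1}}{\varphi_t}-M_{t+1}+\mathcal O(\sqrt{\eta_t}\,\omega_t).$$
Sum over $t<T$. Since $X_t=\mathcal O(\sqrt{\varphi_t})$, summation by parts bounds the first term by $\mathcal O(T^{\varphi/2})$. Since $(1+\alpha)\eta>1$, we have $\sum_{t<T}\eta_t^{(1+\alpha)/2}=o(\sqrt T)$. Therefore, up to a term that is $o(1)$ in every $L^p$,
$$\sqrt T\,R\,\Omega^{-1/2}(\bar x_T-x^\star)=-\frac1{\sqrt T}\sum_{t<T}M_{t+1}+\mathcal O\big(\sqrt T\,\varphi_T/\sqrt{\eta_T}\big).$$
With (7), this gives the stated rate.

If $2\varphi>1+\eta$, the last term vanishes. By (13) and (14), the averaged conditional covariances of $M_{t+1}$ converge in probability to $\Gamma$. Bounded fourth moments give the Lindeberg condition. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) yields the normal limit.

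Lemma A.2 gives $\Sigma\succeq\Omega$, with equality exactly when $J$ is constant. In that case (8) shows that $G$ is linear. CG is exact on eigenvectors of $B^\star$, so $G$ is then the identity. This happens exactly when $B^\star$ has at most $k$ distinct eigenvalues. Conversely, if $G$ is the identity, then $J=I$. ∎

### C.4 Proof of Theorem 4.4

**Step 1: convergence to an equilibrium.** Set $\Theta_0=0$ and
$$\Theta_{t+1}=(1-\varphi_t)\Theta_t+\hat Y_{t+1}-\hat Y_t+\varphi_th(\hat Y_t).$$
Since $\hat Y_t=\mathcal O(1)$, equation (5) and Lemma A.1 give $\Theta_t=\mathcal O(\sqrt{\epsilon_t}+1/(t\varphi_t))$. So $\Theta_t\to0$ almost surely. Since $h$ is Lipschitz, $y_t=\hat Y_t-\Theta_t$ almost surely satisfies
$$y_{t+1}=y_t-\varphi_t\big(h(y_t)+o(1)\big).$$

By (4), for large $t$ the norm contracts by a factor $1-c\varphi_t$ whenever $\|y_t\|\ge2\kappa^\star\sqrt d$. Inside that ball the increments tend to zero. Hence $\|y_t\|\le L$ eventually. On this larger ball, $c\le a_i\le C$ for $i\ge2$, so these coordinates tend to zero.

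The first coordinate then obeys $s_{t+1}=s_t-\varphi_t(s_ta(s_t)+o(1))$. Its increments tend to zero. On any compact subinterval of $[-L,L]$ free of zeros of $sa(s)$, they eventually have one sign. Such an interval cannot be crossed infinitely often in both directions, so $s_t$ converges. Since $\sum\varphi_t=\infty$, the limit is a zero of $sa(s)$. Thus $\hat Y_t$ converges almost surely to $0$ or to $\pm s^\star u_1$.

**Step 2: the origin is avoided.** We follow the idea of Brandière & Duflo (1996) that convergence to a trap would make future noise predictable. Let $A=\{\hat Y_t\to0\}$, and suppose that $\mathbb P(A)>0$.

The first coordinate $\hat s_t$ of $\hat Y_t$ satisfies
$$\hat s_{t+1}=(1+\varphi_t\mu_t)\hat s_t-\sqrt{2\varphi_t\epsilon_t}\,M_{t+1,1}+\varphi_tb_{t+1},$$
where $\mu_t=\delta_t/\varphi_t-a_1(\hat Y_t)$ and $b_{t+1}=\mathcal O(\omega_t)$. On $A$, we have $\mu_t\to\mu:=-a(0)>0$. Let $\mu_t'$ be $\mu_t$ clipped to $[\mu/2,2\mu]$, and define
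$$\Pi_{n,t}=\prod_{i=n}^t(1+\varphi_i\mu_i')^{-1},\qquad\Xi_n=\sum_{t\ge n}\Pi_{n,t}\sqrt{2\varphi_t\epsilon_t/\epsilon_n}\;M_{t+1,1}.$$
The weight $\Pi_{n,t}$ is $\mathcal F_t$-measurable. It is at most $\bar\Pi_{n,t}=\prod_{i=n}^t(1+\varphi_i\mu/2)^{-1}$, and $\sum_{t\ge n}\varphi_t\bar\Pi_{n,t}=2/\mu$ by telescoping. Hence $\mathbb E[\Xi_n\mid\mathcal F_n]=0$, and (7) gives $\sup_n\|\Xi_n\|_4<\infty$.

On $A$, for all large $n$, solving the recursion backward from infinity gives
$$\frac{\hat s_n}{\sqrt{\epsilon_n}}=\Xi_n-\frac1{\sqrt{\epsilon_n}}\sum_{t\ge n}\Pi_{n,t}\,\varphi_tb_{t+1}.$$
The last term has $L^1$ norm $O(\omega_n/\sqrt{\epsilon_n})=o(1)$. Choose $A_n\in\mathcal F_n$ with $\mathbb P(A_n\triangle A)\to0$. Then $\mathbf 1_{A_n}(\Xi_n-\hat s_n/\sqrt{\epsilon_n})\to0$ in probability.

Let $[\cdot]_K$ denote clipping to $[-K,K]$. Since $\hat s_n$ is $\mathcal F_n$-measurable,
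$$\mathbb E\big[\mathbf 1_{A_n}\Xi_n\,[\hat s_n/\sqrt{\epsilon_n}]_K\big]=0.$$
Cauchy–Schwarz and bounded convergence then give $\mathbb E[\mathbf 1_{A_n}\Xi_n[\Xi_n]_K]\to0$. Using $x^2\le x[x]_K+x^4/K^2$ and letting $K\to\infty$, we obtain
$$\mathbb E[\mathbf 1_{A_n}\Xi_n^2]\to0.\tag{15}$$

On the other hand, for $n\le t\le n+1/\varphi_n$, both $\Pi_{n,t}$ and $\epsilon_t/\epsilon_n$ are bounded below. Martingale orthogonality gives
$$\mathbb E[\mathbf 1_{A_n}\Xi_n^2]\ge c\sum_{n\le t\le n+1/\varphi_n}\varphi_t\,\mathbb E[\mathbf 1_{A_n}M_{t+1,1}^2].$$
The weights $\varphi_t$ in this sum add up to $1+o(1)$. By (13) and (14), the expectations converge uniformly over $t\ge n$ to $\mathbb P(A)\Gamma_{11}\ge\mathbb P(A)\mu^2>0$. This contradicts (15).

Hence $Y_t\to\pm s^\star u_1$ almost surely, which is the first limit. The second follows from $t^{-1}\sum_{i<t}\sqrt{\eta_i}\sim2\sqrt{\eta_t}/(2-\eta)$. ∎

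### C.5 Proof of Lemma 4.5

Normalize $\|v\|=1$, and put $r=r_{B,v}$ and $\theta=\|r(B)v\|$. We may assume $\theta>0$. Let $P=r/\theta$ and
$$\lambda(z)=\frac{\kappa+1}2-\frac{\kappa-1}4\Big(z+\frac1z\Big),\qquad z_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The map $\lambda$ sends the unit circle onto $[1,\kappa]$, and $\lambda(z_0)=0$.

**Step 1: a competing polynomial.** We use the Bernstein–Szegő construction (Szegő, 1939). By the Fejér–Riesz theorem, there is a real polynomial $S(z)=S(0)\prod_{j=1}^{2k}(1-b_jz)$, with $S(0)>0$ and $|b_j|<1$, such that
$$S(z)S(1/z)=1+P(\lambda(z))^2.$$
Define a real polynomial $Q$ of degree at most $k$ by
$$Q(\lambda(z))=\tfrac12\big(z^{-k}S(z)+z^kS(1/z)\big).$$
On $[1,\kappa]$ we have $Q^2\le1+P^2$, so $\|Q(B)v\|^2\le2$. Both $S(z_0)$ and $S(1/z_0)$ are positive, so $Q(0)\ge\frac12z_0^{-k}S(z_0)$. Comparing $r$ with $Q/Q(0)$ gives $\theta\le\sqrt2/Q(0)$. Hence
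$$z_0^{-k}S(z_0)\le2\sqrt2/\theta.\tag{16}$$

**Step 2: a starlike map.** Let $\psi(z)=zS(z)^{-1/k}$. On a disc of radius slightly larger than one,
$$\operatorname{Re}\frac{z\psi'(z)}{\psi(z)}=\frac1{2k}\sum_{j=1}^{2k}\operatorname{Re}\frac{1+b_jz}{1-b_jz}>0.$$
So $\psi$ is univalent there and maps the unit disc $\mathbb D$ onto a domain starlike about zero (Duren, 1983, Chapter 2). Since $|S|\ge1$ on the unit circle, $\psi(\mathbb D)\subset\mathbb D$.

By hypothesis, some $z_1$ on the unit circle has $|S(z_1)|\ge1/(2\theta)$. Write $|\psi(z_1)|=e^{-w}$ and $\psi(z_0)=e^{-u}$, and put $\bar u=k^{-1}\log(2\sqrt2/\theta)$. Then $w>0$. By (16) and $\log(4\sqrt2)<2$,
$$u\le\bar u,\qquad w\ge\bar u-2/k.\tag{17}$$

**Step 3: comparison with a slit disc.** The point $\psi(z_1)$ lies outside $\psi(\mathbb D)$. By starlikeness, so does the radial ray beyond it. Thus a rotation of $\psi$ maps $\mathbb D$ into $\mathbb D\setminus(-1,-e^{-w}]$.

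The conformal map $\pi$ from $\mathbb D$ onto this slit disc is defined by
$$\mathcal K(\pi(\zeta))=\mathcal K(\zeta)/\cosh^2(w/2),\qquad\mathcal K(\zeta)=\zeta/(1-\zeta)^2.$$
By Schwarz's lemma, there is $\zeta=e^{-s+i\phi}$ such that $\pi(\zeta)=e^{-u+i\beta}$ for some $\beta$, and $u\ge s\ge\log(1/z_0)$. Since $\mathcal K(e^{-x})=1/(4\sinh^2(x/2))$,
$$\sinh\frac{u-i\beta}2=\pm\cosh\frac w2\,\sinh\frac{s-i\phi}2.$$
Take real and imaginary parts and eliminate $\beta$. This gives
$$1=\cosh^2\frac w2\Big[\frac{\sinh^2(s/2)}{\sinh^2(u/2)}\cos^2\frac\phi2+\frac{\cosh^2(s/2)}{\cosh^2(u/2)}\sin^2\frac\phi2\Big]\ge\cosh^2\frac w2\;\frac{\sinh^2(s/2)}{\sinh^2(u/2)},$$
where the inequality uses $\tanh(s/2)\le\tanh(u/2)$.

We also have $\sinh^2(s/2)\ge(1-z_0)^2/(4z_0)=1/(\kappa-1)$. Together with (17), and because $\log\cosh$ is 1-Lipschitz, this yields
$$\sinh\frac{\bar u}2\ge\frac{\cosh(w/2)}{\sqrt{\kappa-1}}\ge\frac{e^{-1/k}\cosh(\bar u/2)}{\sqrt{\kappa-1}}.$$
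By the mean value theorem,
$$\bar u\ge2\operatorname{artanh}\frac{e^{-1/k}}{\sqrt{\kappa-1}}\ge\log\rho_\kappa-\frac{2\sqrt{\kappa-1}}{(\kappa-2)k}.$$
Since $\theta=2\sqrt2\,e^{-k\bar u}$, the lemma follows. ∎

### C.6 Proof of Proposition 4.6

Let $W_j$ be the squared norm of the component of $v$ in the eigenspace of $\nu_j$, and suppose that all $W_j$ are positive. By Lagrange interpolation, the constraint $q(0)=1$ reads $\sum_j\ell_jq(\nu_j)=1$. Minimizing $\sum_jW_jq(\nu_j)^2$ gives the known formula (cf. Liesen & Tichý, 2004)
$$r_v(\nu_j)=\frac{\ell_j/W_j}{\sum_i\ell_i^2/W_i}.$$
For $j\ge1$, this is negative if $\ell_j<0$, and at most $1/\ell_j<1$ if $\ell_j>1$. By (3), $a_i>0$ everywhere for $i\ge2$.

Condition (6) forces $0<\ell_0<1$. By (3),
$$a(s)=1-\mathbb E\,\frac{\ell_0}{\ell_0^2+W_0\sum_{j\ge1}\ell_j^2/W_j}.$$
Here the $W_j$ are independent, $W_j\sim\chi_{n_j}^2$ for $j\ge1$, and $W_0$ is noncentral $\chi_3^2$ with noncentrality $s^2$. Since $\mathbb E[1/W_j]=1/(n_j-2)$, Jensen's inequality and (6) give $a(0)<0$.

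The variable $W_0$ is chi-square with $3+2\,\mathrm{Poisson}(s^2/2)$ degrees of freedom, and the fraction strictly decreases in $W_0$. Hence $a'(s)>0$ for $s>0$. By (4), $a(2\kappa^\star\sqrt d)>0$. So $a$ has exactly one positive zero, which is simple, and (U) holds with $L=3\kappa^\star\sqrt d$.

For a nearby matrix, pass to its own eigenbasis, so that only the eigenvalues change. By Lemma 2.1, $G(v)$ changes by $o(1)\|v\|$. Since $h$ is a Gaussian convolution of $G$, all its derivatives change by $o(1)$, uniformly on $\|y\|\le L$. The same holds for $a_i=h_i/y_i$ and its first derivatives, because $a_i(y)=\int_0^1\partial_ih_i(y_1,\dots,\tau y_i,\dots,y_d)\,d\tau$. The strict inequalities and the unique simple zero therefore persist. ∎

### C.7 Proof of Theorem 4.7

By scale invariance, we work with spectra in $[1,\kappa]$. Constants in this proof depend only on $\kappa$.

**• Part (a).** Let $V=y+N$. Given $|V_1|,\dots,|V_d|$, the conditional mean of $V_i$ is $V_i\tanh(y_iV_i)$. Hence
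$$\|y\|^2-y^\top h(y)=\mathbb E\sum_iy_iV_i\tanh(y_iV_i)\,r_V(\lambda_i).$$
The weight $y_iV_i\tanh(y_iV_i)$ is nonnegative and has mean $y_i^2$. So the event $\{\max_ir_V(\lambda_i)\le\frac12\}$ contributes at most $\|y\|^2/2$.

On the complement, Lemma 4.5 gives $\|r_V(B^\star)V\|\le c_\kappa\rho_\kappa^{-k}\|V\|$. By Cauchy–Schwarz, the complement contributes at most
$$c_\kappa\rho_\kappa^{-k}\,(d+\|y\|^2)^{1/2}\Big(\sum_iy_i^2\,\mathbb E\tanh^2(y_iV_i)\Big)^{1/2}.$$
Now $\mathbb E\tanh^2(y_iV_i)\le\min\{1,y_i^2(1+y_i^2)\}\le\min\{1,2\|y\|^2\}$. Also $(d+\|y\|^2)\min\{1,2\|y\|^2\}\le3d\|y\|^2$. Therefore
$$y^\top h(y)\ge\big(\tfrac12-c_\kappa\sqrt{3d}\,\rho_\kappa^{-k}\big)\|y\|^2.$$
The coefficient is positive for $k\ge k^\star+C$.

**• Part (b).** We choose eigenvalues in $[1,\kappa]$ that satisfy (6), with multiplicities $n_j\ge\lfloor(d-1)/k\rfloor$. Every neighborhood of such a matrix contains an open set of matrices with condition number below $\kappa$, so Proposition 4.6 then completes the proof.

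*Bounded even $k$.* Take $\nu_0=\kappa$ and $\nu_j=1+j\varepsilon$ for $j\ge1$. As $\varepsilon\to0$, we have $\ell_0\to(\kappa-1)^{-k}\in(0,1)$ and $|\ell_j|\to\infty$ for $j\ge1$. Fix a small $\varepsilon$. Then (6) holds for all large $d$, and $k\le k^\star-C$ guarantees that $d$ is large.

*Large $k$.* If $k$ is even, put $m=k$ and $\nu_0=\kappa$. If $k$ is odd, put $m=k-1$, $\nu_0=\kappa-1/k$ and $\nu_k=\kappa$. For small $\delta\ge0$, let $b=\nu_0-1-\delta>1$ and take the Chebyshev nodes
$$\nu_j=\frac{b+1}2+\frac{b-1}2\cos\phi_j,\qquad\phi_j=\frac{(2j-1)\pi}{2m},\qquad1\le j\le m.$$
By symmetry, $\nu_0-\nu_j=\nu_{m+1-j}+\delta$. Since $m$ is even,
$$\frac1{\ell_0}=\prod_{j=1}^m\Big(1+\frac\delta{\nu_j}\Big)\times\begin{cases}1,&k\text{ even},\\1/(\kappa k),&k\text{ odd}.\end{cases}$$
The product equals one at $\delta=0$ and is at least $(1+\delta/\kappa)^m$. So we can choose $\delta$ with $\ell_0=\frac12$. This gives $\delta=O(1/k)$ for even $k$, and $\delta=O(k^{-1}\log k)$ for odd $k$.

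For odd $k$, the node $\nu_k$ has an odd number of nodes below it, so $\ell_k<0$. Comparing factors shows that $|\ell_k|\le\ell_0$.

Let $X=(b+1)/(b-1)$, and let $T_m$ be the Chebyshev polynomial. For $1\le j\le m$, the Lagrange formula at Chebyshev nodes gives
$$|\ell_j|=\vartheta_j\,\frac{T_m(X)\sin\phi_j}{m(X+\cos\phi_j)}.$$
Here $\vartheta_j\in[1,\kappa^2]$ collects the factor $\nu_0/(\nu_0-\nu_j)$ and, for odd $k$, the factor $\kappa/(\kappa-\nu_j)$.

We have $0\le X-\frac\kappa{\kappa-2}\le C(\delta+1/k)$ and $\cosh(\log\rho_\kappa)=\frac\kappa{\kappa-2}$. Therefore
$$\tfrac12\rho_\kappa^m\le T_m(X)\le\rho_\kappa^k\,e^{C(k\delta+1)}.$$
Since $\sin\phi_j\ge1/m$, we get $|\ell_j|>1$ for $1\le j\le m$ when $k$ is large. We also get $\sum_{j\ge1}\ell_j^2\le CT_m(X)^2/k$.

The hypotheses ensure $d\ge8k$, so $n_j-2\ge d/(2k)$. Hence
$$3\sum_{j\ge1}\frac{\ell_j^2}{n_j-2}\le\frac{C\rho_\kappa^{2k}e^{Ck\delta}}d=C\rho_\kappa^{2(k-k^\star)}e^{Ck\delta}.$$
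The factor $e^{Ck\delta}$ is bounded for even $k$, and is at most a fixed power of $k$ for odd $k$. So if the constant in the theorem is large enough, the right side is below $\frac14=\ell_0(1-\ell_0)$. This proves (6).

**• Part (c).** Let $v\ne0$. If $r_v$ has degree one, then $r_v(\lambda)<1$ for all $\lambda>0$. Suppose instead that the degree is larger and the spectrum lies in $[1,2]$. Then each linear factor of $r_v(\lambda_i)$ lies in $[-1,\frac12]$. At most one factor equals $-1$, because the roots are simple. So again $r_v(\lambda_i)<1$.

By (3), all $a_i$ are positive, and hence bounded below on compact sets. Together with (4), this gives (S). ∎
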